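# The Criss-Cross Method Can Take $d^{\,d-o(d)}$ Pivots on Unit-Length Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct shortest path problems on $d+1$ nodes, with all arc lengths equal to one, on which the least-index criss-cross method takes $d^{\,d-o(d)}$ pivots for a suitable numbering of the inequalities. The feasible region can be taken to be a fixed zonotope whose increasing paths all have at most $d+1$ edges. With general lengths, we determine the worst case on simple acyclic networks with $d+1$ nodes to be $(\Theta(d))^d$.

## 1 Introduction

How simple can a linear program be if the *least-index criss-cross method* of Terlaky [10] and Wang [11] is to be slow on it? A program with $n$ inequalities in $\mathbb R^d$ has at most

$$\binom nd\le\Big(\frac{\mathrm en}{d}\Big)^d \tag{1}$$

bases, and the method never repeats one. Exponential lower bounds follow from the work of Avis and Chvátal [2] and of Roos [9], both in the tradition of Klee and Minty [8]. Fukuda and Kaluzny [6] extended the deformed products of Amenta and Ziegler [1] to arrangements. They obtained $\Omega(n^d)$ pivots for fixed $d$ and, when $n/d$ exceeds a constant, a bound of the form

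$$\Big(\frac{cn}{d}\Big)^d \qquad\text{for an absolute constant } c>0. \tag{2}$$

In fixed dimension this is asymptotically more than the number of vertices of any polytope with $n$ facets, and so more than the length of any simplex path.

Those programs use nested deformations with suitably small parameters. This leaves open whether anything like (2) is possible with small data. The natural test case is a network with unit lengths. There the objective function takes only $O(d^2)$ values on the vertices of the arrangement, so every increasing path is short.

Networks have been used for lower bounds before. Zadeh [12] gave exponential examples for the network simplex method, and Cunningham [4] gave exponentially long degenerate pivot sequences. Friedmann, Hansen and Zwick [5] simulated counters in weighted shortest path problems to obtain subexponential bounds for randomized rules. We know of no earlier superpolynomial bound for the criss-cross method on unit-length shortest path problems, and of no network bound for it that is superexponential in the number of nodes of a simple graph.

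Throughout, we maximize the sum $\varphi$ of all variables. Consider the polytope

$$Z_d=\{x\in\mathbb R^d:\ |x_v|\le 1,\ |x_v-x_w|\le 1\ \text{ for all } v\ne w\}, \tag{3}$$

which has $d(d+1)$ facets. For $d=3$ it is a rhombic dodecahedron.

**Theorem 1 (Main Theorem)** *Let $d$ be sufficiently large, let $8d\le n\le d(d+1)$, and put $\mu=\min\{n/d,\ d/\ln d\}$. One can choose and number $n$ of the inequalities of $Z_d$ so that they define a polytope $P$ with $n$ facets and the following hold.*

1. *Started at the vertex of $P$ that minimizes $\varphi$, the least-index criss-cross method visits at least $(\mu/44)^d$ distinct vertices of the arrangement.*
2. *Every $\varphi$-increasing edge path on $P$ has at most $d(d+3)/2$ edges. If $n=d(d+1)$, so that $P=Z_d$, it has at most $d+1$ edges.*
3. *On the dual program, the simplex method takes at most $d(d-1)/2$ pivots, under every pivot rule and from every feasible basis.*

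Thus, for $8d\le n\le d^2/\ln d$, a bound of the form (2) holds with a network matrix, with all right-hand sides and objective coefficients equal to one, and with no redundant inequality. On $Z_d$ the method takes $d^{\,d-o(d)}$ pivots. The exponent is asymptotically best possible, since a network program has at most $(2n/d)^d$ bases.

The logarithm in Theorem 1 can be removed by allowing either general lengths or general $0/\pm1$ matrices.

**Theorem 2** *For sufficiently large $d$ and $4d\le n\le d(d+1)/2$, there is a simple acyclic network with $d+1$ nodes, at most $n$ arcs, and nonnegative integer lengths of $O(d\log d)$ bits, with the following property. For a suitable numbering and starting basis of its shortest path program, the method visits at least $(n/(22d))^d$ distinct vertices of the arrangement.*

**Theorem 3** *For sufficiently large $d$ and $4d\le n\le 2^{\sqrt d}$, there is a linear program in $\mathbb R^d$ with a finite optimum, at most $n$ inequalities, none of them redundant, and all data in $\{0,\pm1\}$, with the following property. For a suitable numbering and starting basis, the method visits at least $(n/(17d))^d$ distinct vertices of the arrangement.*

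As in [6], every second move at one level of our construction restarts the level below. The new ingredient is a way to trigger such a restart by a displacement of size two at every level, so that no hierarchy of scales is needed. Section 2 collects standard facts about shortest path programs. Section 3 follows the method pivot by pivot on networks that we call counters, and Section 4 derives the three theorems.

## 2 Preliminaries

### 2.1 Linear Programming

Consider a linear program in $\mathbb R^d$ with numbered inequalities, and let $s_j$ be the slack of the $j$th. A *basis* is a set $T$ of $d$ inequalities with linearly independent normals. Making them tight gives a vertex of the arrangement of bounding hyperplanes. The *dictionary* of $T$ is

$$s_j=\beta_j+\sum_{i\in T}\alpha_{ji}s_i\quad(j\notin T),\qquad \varphi=\varphi_0+\sum_{i\in T}\lambda_is_i. \tag{4}$$

An inequality $j\notin T$ is *violated* if $\beta_j<0$. A *pivot* exchanges one member of the basis for one nonmember.

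### 2.2 Shortest Path Programs

A *network* is a loopless directed graph with a root $r$, with $d$ further nodes, and with $n$ arcs of nonnegative lengths $\ell$, in which every node has a directed path to $r$. It is *simple* if no two arcs have the same tail and the same head.

**Definition 1 (Shortest Path Program)** *The shortest path program of a network is*

$$\max\ \sum_{v\ne r}x_v\quad\text{s.t.}\quad x_v-x_w\le \ell(v,w)\ \text{ for every arc }(v,w),\qquad x_r=0. \tag{5}$$

We identify inequalities with arcs. The bases are the spanning trees, with directions ignored. For an arc $f$ of a tree $T$, let $D(f)$ be the node set of the component of $T-f$ that does not contain $r$. We call $f$ *reversed* if its head lies in $D(f)$. A tree without reversed arcs is an *in-tree*. In an in-tree each node $v\neq r$ *uses* exactly one outgoing arc, and $x_v$ is the length of its path to $r$.

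**Proposition 1** *A shortest path program has at most $(2n/d)^d$ bases.*

*Proof.* A spanning tree is determined by the first arc on the tree path from each $v\ne r$ to $r$. The number of trees is therefore at most the product of $d$ degrees whose sum is at most $2n$. ■

### 2.3 Simplex Paths

The polytope $Z_d$ is the feasible region of (5) for the complete directed graph with unit lengths. The next facts are standard; see [3] for increasing paths on zonotopes and [5] for the dual of (5).

**Proposition 2** *Consider a simple network with unit lengths and $d\ge2$.*

*(a) No inequality of (5) is redundant.*

*(b) On the dual of (5), the simplex method takes at most $d(d-1)/2$ pivots from any feasible basis.*

*(c) Every $\varphi$-increasing edge path on $Z_d$ has at most $d+1$ edges.*

*Proof.* (a) Give $v$ the value $1$, give $w$ the value $-1$, and give all other nodes the value $0$. Then subtract the value of $r$ from all nodes. The resulting point violates only the arc $(v,w)$.

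(b) The dual asks for a cheapest nonnegative flow that sends one unit from every other node to $r$. In the basic solution of a tree, the arc $f$ carries $-|D(f)|$ if it is reversed and $|D(f)|$ otherwise. So the feasible bases are the in-trees, and no pivot is degenerate. The cost of an in-tree is the sum of its depths, an integer between $d$ and $d(d+1)/2$, and each pivot decreases it.

(c) The polytope $Z_d$ is the image of the cube $[0,1]^{d+1}$ under $\xi\mapsto(\xi_v-\xi_r)_{v\ne r}$. The images of the coordinate directions are nonzero and pairwise nonparallel. Hence the preimage of a vertex is a vertex of the cube, and the preimage of an edge is an edge of the cube. An increasing edge either raises some $\xi_v$ with $v\neq r$ or lowers $\xi_r$. Each coordinate therefore changes at most once along an increasing path. ■

Part (c) counts edges and says nothing about degenerate pivots at a vertex of $Z_d$. Part (b) counts all pivots.

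## 3 Criss-Cross Methods

### 3.1 The Least-Index Rule on Trees

We use the usual dictionary form of the rule; see [7]. In the notation of (4), call $j\notin T$ *bad* if $\beta_j<0$, and call $i\in T$ *bad* if $\lambda_i>0$.

**Algorithm 1 (The Least-Index Criss-Cross Method)** *While a bad index exists, select the least one and pivot as follows.*

- *Type I: if it is $j\notin T$, then $j$ enters, and the least $i\in T$ with $\alpha_{ji}>0$ leaves.*
- *Type II: if it is $i\in T$, then $i$ leaves, and the least $j\notin T$ with $\alpha_{ji}<0$ enters.*

*Stop if the required partner does not exist.*

The algorithm is finite [10, 11]. Since each pivot depends only on the current basis, no basis is repeated. From now on we call it *the method*.

**Lemma 1** *Split the inequalities into early and late ones, with all early indices smaller than all late indices. Let $S$ be the set of late inequalities in the starting basis. Form a smaller program by imposing $S$ as equations and discarding the other late inequalities. Then the pivots of the method on the smaller program are an initial segment of its pivots on the original program.*

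*Proof.* The smaller dictionary is obtained by deleting the late rows and columns. Whenever it contains a bad index and a partner for that index, the late indices affect neither choice. ■

**Lemma 2** *On a shortest path program, the bad arcs are the violated arcs and the reversed tree arcs.*

*(a) If a violated arc $e$ is selected, traverse the cycle of $T+e$ in the direction of $e$. The least arc traversed backwards leaves.*

*(b) If a reversed arc $f$ is selected, the least arc with tail in $D(f)$ and head outside $D(f)$ enters.*

*Proof.* Increase $s_f$ by one and keep the other tree arcs tight. This raises $x$ by one on $D(f)$ if $f$ is reversed, and lowers it by one there otherwise. This gives the sign of $\lambda_f$, and also (b). Summing slacks around the cycle of $T+e$ shows that $s_e$ equals a constant, plus the slacks of the backward tree arcs, minus those of the forward tree arcs. This gives (a). ■

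### 3.2 Counters

Our networks have two colours, $0$ and $1$. Colours, and subscripts that denote colours, are read modulo $2$.

**Definition 2 (Counter)** *Let $p\ge1$, let $k_0=0$, let $k_1,\dots,k_p$ be positive even integers, and let $\delta_1\ge\dots\ge\delta_p>0$. The nodes of a counter are the root $r$, the nodes of two disjoint directed paths $F_0,F_1$ called* rails, *and the* digits *$u_0,\dots,u_p$. A rail may be a single node. The nodes of $F_\sigma$ have colour $\sigma$, and $u_i$ has colour $i$. Besides the rail arcs, a counter has:*

- *an* anchor *$a_\sigma$ from the last node $z_\sigma$ of $F_\sigma$ to $r$, for $\sigma=0,1$;*
- ladder arcs *$e_{i,t}=(u_i,h_{i,t})$ for $0\le i\le p$ and $0\le t\le k_i$, where $h_{i,t}$ has colour $i+t$ and is a rail node or a digit $u_l$ with $l>i$, and where $h_{i,0}$ is always a rail node;*
- links *$g_j=(u_{j-1},u_j)$ for $1\le j<p$.*

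*We call $e_{i,0}$ the* home arc *of $u_i$. The anchors, rail arcs and home arcs form an in-tree, whose vertex we denote by $x^*$. The* gap *$\gamma$ of an arc is its slack at $x^*$. We require the lengths to satisfy*

$$\gamma(e_{i,t})=2t\delta_i\quad(i\ge1),\qquad \gamma(g_j)=\delta_{j+1}. \tag{6}$$

*Block $i$ is the list $e_{i,k_i},e_{i,k_i-1},\dots,e_{i,0}$, followed by $g_i$ if $1\le i<p$. The arcs are numbered in the order*

$$a_0,\ a_1,\ \text{block }0,\ \text{block }1,\ \dots,\ \text{block }p,\ \text{rail arcs}. \tag{7}$$

Put $k=\max_i k_i$. We consider only two kinds of counters.

- A counter is *uniform* if every $\delta_i$ equals $1$ and every $h_{i,t}$ is a rail node.
- A counter is *graded* if $\delta_i\ge(2k+2)\delta_{i+1}$ for $1\le i<p$.

The *height* of a node is $y(v)=x_v-x^*_v$. The slack of an arc $(v,w)$ is then $\gamma(v,w)+y(w)-y(v)$. In an in-tree, the height of a node is the sum of the gaps on its path, and so is nonnegative.

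**Definition 3 ($(i,t)$-Tree)** *Let $1\le i\le p$ and $0\le t\le k_i$. An $(i,t)$-tree is an in-tree in which $u_0,\dots,u_{i-1}$ use their home arcs and $u_i$ uses $e_{i,t}$. In the graded case we also require each $u_l$ with $l>i$ to use an arc $e_{l,t_l}$ with $t_l$ even.*

Every in-tree contains the anchors and the rail arcs, because a rail node has only one outgoing arc.

**Lemma 3** *In an $(i,t)$-tree, for every $0\le t'\le k_i$, the path from $h_{i,t'}$ to $r$ ends with the anchor $a_{i+t'}$, and $0\le y(h_{i,t'})<\delta_i$. In the uniform case $y(h_{i,t'})=0$. In the graded case all heights lie in $[0,(2k+1)\delta_i]$.*

*Proof.* Rail nodes and the digits $u_0,\dots,u_{i-1}$ have height zero. This settles the uniform case. In the graded case, each $u_l$ with $l>i$ uses an arc to a rail node or later digit of its own colour. Its path therefore ends with the anchor of that colour, and

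$$y(u_l)\le 2k\sum_{l'>i}\delta_{l'}\le\frac{2k}{2k+1}\,\delta_i<\delta_i .$$

Finally, $y(u_i)=2t\delta_i+y(h_{i,t})<(2k+1)\delta_i$. ■

### 3.3 The Method on a Counter

For $1\le i\le p$ and $1\le t\le k_i$, put

$$J(i,t)=\{\,j:\ 1\le j<i,\ \ j\equiv i+t \ (\mathrm{mod}\ 2),\ \ \delta_{j+1}=\delta_i\,\}.$$

If $i\ge2$ and $t$ is odd, this set contains $i-1$. In the graded case it then contains nothing else, and it is empty otherwise. Define recursively

$$L_i=\sum_{t=1}^{k_i}\Big(2+\sum_{j\in J(i,t)}(4+L_j)\Big). \tag{8}$$

**Theorem 4 (The Method on Counters)** *Let $T$ be an $(i,t)$-tree of a uniform or graded counter, with $t\ge1$. Started at $T$, the method reaches the $(i,t-1)$-tree $T^+=T-e_{i,t}+e_{i,t-1}$ after exactly*

$$2+\sum_{j\in J(i,t)}(4+L_j)$$

*pivots. In the uniform case no height falls below $-2$ on the way.*

We call this passage a *step* of $u_i$. The $k_i$ steps from an $(i,k_i)$-tree to an $(i,0)$-tree form a *sweep* of $u_i$, which takes $L_i$ pivots.

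*Proof.* We use induction on $i$. Write

$$e=e_{i,t},\qquad e'=e_{i,t-1},\qquad \delta=\delta_i,\qquad J=J(i,t).$$

Let $\sigma$ be the colour $i+t$ and $\tau$ the other colour. At $T$ the slack of $e'$ is $-\Delta$, where

$$\Delta=2\delta+y(h_{i,t})-y(h_{i,t-1}).$$

By Lemma 3 we have $\delta<\Delta<3\delta$, and $\Delta=2$ in the uniform case. For $j<i$, the number $\delta_{j+1}$ either equals $\delta$ or is at least $6\delta$. Consequently,

$$\text{for } 1\le j<i \text{ with } j\equiv\sigma:\qquad \delta_{j+1}<\Delta\iff j\in J. \tag{9}$$

Call the rail nodes and the digits $u_0,\dots,u_{i-1}$ *low*.

**The sequence of trees.** We claim that the method makes the following pivots:

- pivot 1;
- pivot $2_j$ for each $j\in J$, in increasing order;
- pivot 3;
- for each $j\in J$ in increasing order, pivots $4_j$, $5_j$, $6_j$ and then a sweep of $u_j$.

| Pivot | Enters | Leaves | Heights of low nodes afterwards | Reversed arcs afterwards |
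|---|---|---|---|---|
| $1$ | $e'$ | $a_\sigma$ | $-\Delta$ on colour $\sigma$, and $0$ on colour $\tau$ | $e$, and possibly arcs after block $i$ |
| $2_j$ | $g_j$ | $e_{j-1,0}$ | $u_{j-1}$ drops to $\delta-\Delta$ | unchanged |
| $3$ | $a_\sigma$ | $e$ | $\delta$ on $u_{l-1}$ for $l\in J$, otherwise $0$ | none |
| $4_j$ | $e_{j-1,0}$ | $a_\sigma$ | $-\delta$ on colour $\sigma$, and $0$ on colour $\tau$ | $g_j$, $e_{j,0}$, and possibly rail arcs |
| $5_j$ | $a_\sigma$ | $e_{j,0}$ | $-\delta$ on $u_j$; $\delta$ on $u_{l-1}$ for $l\in J$, $l>j$; otherwise $0$ | $g_j$ |
| $6_j$ | $e_{j,k_j}$ | $g_j$ | (the sweep of $u_j$ begins) | none |

Let $T_j$ be the in-tree obtained from $T^+$ by replacing $e_{l-1,0}$ with $g_l$ for all $l\in J$ with $l\ge j$. This is the tree just before pivot $4_j$. All members of $J$ have the same parity, so each $u_l$ with $l\in J$ uses its home arc in $T_j$. Hence the digits $u_{l-1}$ with $l\in J$ and $l\ge j$ have height $\delta$ in $T_j$, and the other low nodes have height zero.

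The last two columns of the table follow from the listed exchanges alone. In pivots 1 and $4_j$, the nodes whose path ended with $a_\sigma$ drop by $\Delta$ and by $\delta$ respectively. The old path from the tail of the entering arc to $z_\sigma$ becomes reversed. Pivot $2_j$ moves only the leaf $u_{j-1}$. Pivots 3 and $5_j$ return the rail $F_\sigma$ to height zero.

It remains to show that the method chooses these exchanges. We first dispose of two families of arcs.

**The arcs $e_{l,t'}$ with $l<i$ and $t'\ge1$.** These are never violated just before a pivot of the table.

In the uniform case their gaps are at least $2$ and both of their ends are low. At each of the trees in question, the heights of low nodes differ by at most $2$.

In the graded case, a node that is not low has its height from $T$ or from $T^+$, possibly lowered by $\Delta$ or by $\delta$. By Lemma 3 and the table, all heights lie in $[-3\delta,(2k+1)\delta]$. The gaps in question are at least $2\delta_{i-1}\ge(4k+4)\delta$, which exceeds the length of this interval.

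**The arcs $e_{i,t'}$ with $t'>t$.** At $T$ their slacks are $2(t'-t)\delta+y(h_{i,t'})-y(h_{i,t})>0$. Pivot 1 lowers their tail by $\Delta$ and their heads by at most $\Delta$, and the pivots $2_j$ move neither end. So they stay satisfied until pivot 3. After that, the arcs that we claim are selected precede block $i$.

We omit both families from the checks below.

**Pivot 1.** The tree $T$ has no reversed arc, and the links $g_j$ with $j<i$ join nodes of height zero. So $e'$ is the least bad arc. By Lemma 3, the path from its head ends with $a_\tau$ and the path from its tail ends with $a_\sigma$. The cycle traverses $a_\tau$ forwards and $a_\sigma$ backwards. By Lemma 2(a), $a_\sigma$ leaves.

**Pivots $2_j$.** The anchor $a_\sigma$ has slack $\Delta$. A home arc that has already left has slack $\Delta-\delta>0$. Now consider a link $g_l$ with $l<i$ that is not in the tree.

- If $l\equiv\tau$, its tail has height $-\Delta$ and its head is higher, so it is satisfied.
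- If $l\equiv\sigma$, its tail has height $0$ and its head has height $-\Delta$. By (9), it is violated exactly when $l\in J$.

All reversed arcs come after these links. So the method selects $g_j$ for the least $j\in J$ not yet treated.

The cycle of $g_j$ contains no anchor, because $r$ is now a leaf of the tree. It contains no low digit other than $u_{j-1}$ and $u_j$, because the others lie in pendant branches. Its least arc is therefore $e_{j-1,0}$. This arc is traversed backwards, so it leaves.

**Pivot 3.** Once all of $J$ has been treated, the same checks show that the reversed arc $e$ is the least bad arc. The set $D(e)$ contains $z_\sigma$ but not $z_\tau$. By Lemma 2(b), $a_\sigma$ enters.

**Pivot $4_j$.** In the in-tree $T_j$, the digits $u_0,\dots,u_{j-2}$ use their home arcs and have height zero, while $y(u_{j-1})=\delta$. So $e_{j-1,0}$ is the least bad arc. The path from its head ends with $a_\tau$. The path from its tail runs through $u_j$ and ends with $a_\sigma$. As in pivot 1, $a_\sigma$ leaves.

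**Pivot $5_j$.** The anchor $a_\sigma$ has slack $\delta$. The home arcs of $u_0,\dots,u_{j-1}$ are in the tree and are not reversed. A link $g_l$ with $l<j$ has slack at least $\delta_{l+1}-\delta\ge0$. So the least bad arc is the reversed arc $e_{j,0}$, which precedes $g_j$. The set $D(e_{j,0})$ contains $z_\sigma$ but not $z_\tau$, so $a_\sigma$ enters.

**Pivot $6_j$.** The digits $u_0,\dots,u_{j-1}$ now have height zero, and $e_{j,0}$ has slack $\delta$. So the reversed arc $g_j$ is the least bad arc. It is the only tree arc incident with $u_j$, and hence $D(g_j)=\{u_j\}$. The least arc with tail $u_j$ is $e_{j,k_j}$, and this arc enters.

**The sweep of $u_j$.** The tree after pivot $6_j$ is a $(j,k_j)$-tree. For the extra requirement in the graded case, note that there $j=i-1$ and $t$ is odd, so $u_i$ uses $e_{i,t-1}$ with $t-1$ even. By induction, after $L_j$ further pivots $u_j$ uses its home arc again and the tree is otherwise unchanged. We are then at $T_l$ for the next $l\in J$, or at $T^+$ if there is none. If $J$ is empty, $T^+$ is reached by pivot 3.

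This proves the claimed sequence and its length. In the uniform case, the bound $-2$ on heights follows from the drops described above, the nonnegativity of heights in in-trees, and induction. ■

**Corollary 1** *In a uniform or graded counter, a sweep of $u_p$ visits at least $\prod_{i=1}^p(k_i/2)$ distinct vertices of the arrangement.*

*Proof.* We claim that a sweep of $u_i$ starting at $T$ visits every tree obtained from $T$ by letting $u_j$ use $e_{j,t_j}$ for $1\le j\le i$, where $t_j\in\{0,2,\dots,k_j-2\}$. This is clear for $i=1$. For $i\ge2$, the step with $t=t_i+1$ ends with a sweep of $u_{i-1}$. At the start of that sweep $u_i$ uses $e_{i,t_i}$, and the later digits use the same arcs as in $T$. The claim follows by induction.

Now take $i=p$. In an in-tree, the height of $u_j$ depends only on the arcs used by $u_j,\dots,u_p$. Lemma 3 therefore gives

$$2t_j\delta_j\le y(u_j)<(2t_j+1)\delta_j$$

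in each of these trees. So the vertex determines $(t_1,\dots,t_p)$. ■

## 4 The Construction

### 4.1 Unit Lengths

**Lemma 4** *For all $m,p\ge1$ there is a simple uniform counter $U(m,p)$ with unit lengths and $k_1=\dots=k_p=2m$. It has $d=p+8m+3$ nodes besides the root, and at most $(2m+2)d$ arcs. A sweep of $u_i$ in it takes $L_i=4\big((m+1)^i-1\big)$ pivots.*

*Proof.* Let $F_\sigma$ be the path $z_\sigma^{4m+1}\to\dots\to z_\sigma^{1}=z_\sigma$, and put

$$h_{i,t}=z_{i+t}^{\,2t+1}.$$

With unit lengths, $x^*$ has the value $q$ at $z_\sigma^q$ and the value $2$ at every digit. So $e_{i,t}$ has gap $1+(2t+1)-2=2t$, and every link has gap $1$, as (6) requires. The number of arcs is $p(2m+2)+8m+2\le(2m+2)d$.

Each $j$ with $1\le j<i$ lies in $J(i,t)$ for exactly $m$ values of $t$. So (8) becomes

$$L_i=4m+m\sum_{j=1}^{i-1}(4+L_j),$$

and the formula follows by induction. ■

**Example 1** In $U(1,2)$, a sweep of $u_2$ consists of the following twelve pivots, each written as (entering arc, leaving arc):

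$$\begin{aligned}
&(e_{2,1},a_0),\ (a_0,e_{2,2}),\\
&(e_{2,0},a_1),\ (g_1,e_{0,0}),\ (a_1,e_{2,1}),\ (e_{0,0},a_1),\ (a_1,e_{1,0}),\ (e_{1,2},g_1),\\
&(e_{1,1},a_1),\ (a_1,e_{1,2}),\ (e_{1,0},a_0),\ (a_0,e_{1,1}).
\end{aligned}$$

In the second line, $u_0$ attaches itself to $u_1$ while the rail $F_1$ is lowered. When $u_0$ returns home, it detaches $u_1$ from that rail. The last line is the resulting sweep of $u_1$.

**Lemma 5** *Let $G$ be a simple unit-length network on the nodes of $U(m,p)$ that contains $U(m,p)$ and all arcs $(r,v)$. For a suitable numbering, the method started at $x=(-1,\dots,-1)$ performs a sweep of $u_p$.*

*Proof.* Number the $d$ arcs $(r,v)$ first. Among them, take the rail nodes $z_\sigma^q$ in order of increasing $q$, and then the digits. Next come the arcs of $U(m,p)$, in the order (7). All remaining arcs come last, and by Lemma 1 we may discard them.

The arcs $(r,v)$ are the only tight arcs at the starting point. So they form the starting tree, and all of them are reversed. The first $d$ pivots remove them in order. Indeed, when the turn of $v$ comes, the nodes already treated have positive values of $x$, so their arcs from $r$ are satisfied. Also, $v$ is still a leaf. By Lemma 2(b), the least arc with tail $v$ enters. This arc is an anchor, a rail arc or $e_{i,k_i}$, and its head is $r$ or a rail node already treated.

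The result is an in-tree in which each $u_i$ uses $e_{i,k_i}$. It is a $(1,k_1)$-tree. On $U(m,p)$ alone, the method would now sweep $u_1$, arrive at a $(2,k_2)$-tree, sweep $u_2$, and so on up to $u_p$.

The arcs $(r,v)$ do not disturb these sweeps. They cannot enter in a pivot of type II, because $r$ lies in no set $D(f)$. They are never violated, because Theorem 4 gives $x_v=x_v^*+y(v)\ge1-2=-1$. ■

*Proof of Theorem 1.* For large $d$ we have $\mu\ge8$. Put

$$m=\lfloor\mu/8\rfloor\ge\mu/16,\qquad p=d-8m-3\ge1.$$

Together with the arcs $(r,v)$, the counter $U(m,p)$ has at most $(2m+3)d\le n$ arcs. Add further unit-length arcs to obtain a simple network with exactly $n$ arcs.

Its feasible region $P$ is bounded, since each $x_v$ lies between $-1$ and the distance from $v$ to $r$. It contains $Z_d$, and it has $n$ facets by Proposition 2(a). The unique minimizer of $\varphi$ on $P$ is $(-1,\dots,-1)$.

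By Lemma 5 and Corollary 1, the method visits at least $m^{p}$ distinct vertices. Since $m^{8m}\le d^{\,d/\ln d}=\mathrm e^d$ and $16\mathrm e<44$, for large $d$ we have

$$m^{p}=\frac{m^d}{m^{8m+3}}\ \ge\ \frac1{d^3}\Big(\frac{\mu}{16\mathrm e}\Big)^d\ \ge\ \Big(\frac{\mu}{44}\Big)^d .$$

This proves part 1. At the vertices of $P$, the function $\varphi$ takes integer values between $-d$ and $d(d+1)/2$. Together with Proposition 2(c), this proves part 2. Part 3 is Proposition 2(b). ■

**Remark 1** The construction is already exponential on sparse networks. For $m=1$ and $d\ge12$, Lemmas 4 and 5 give at least $4(2^{d-11}-1)$ pivots with at most $5d$ unit-length arcs.

**Remark 2** Lemma 2 uses only that the objective coefficients are positive. The method therefore follows the same path for every objective function with positive coefficients.

### 4.2 General Lengths

The logarithm in Theorem 1 is the price of the long rails, whose nodes do not serve as digits. In a graded counter, the later digits can take the place of the rails.

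*Proof of Theorem 2.* Put $p=d-5$ and $m=\lfloor n/(4d)\rfloor$. Then $n/(8d)\le m\le p/2$ for large $d$. Let each rail consist of two nodes, $z_\sigma^2\to z_\sigma^1$. For $1\le i\le p$, put

$$m_i=\min\Big\{m,\ \Big\lceil\frac{p-i+1}{2}\Big\rceil\Big\},\qquad k_i=2m_i,\qquad \delta_i=(4m+2)^{p-i}.$$

For $0\le i\le p$, let $h_{i,0},\dots,h_{i,k_i}$ be the first $k_i+1$ terms of the list

$$z_i^1,\ z_{i+1}^1,\ z_i^2,\ z_{i+1}^2,\ u_{i+2},\ u_{i+3},\ \dots,\ u_p .$$

The list is long enough because $k_i\le p-i+2$, and its colours alternate as required. Give the anchors, rail arcs and home arcs length zero. Give every other arc the gap prescribed by (6) as its length.

This is a graded counter with $d+1$ nodes and lengths of $O(d\log d)$ bits. It is simple and acyclic, and it has at most $(2m+2)d\le n$ arcs. Start the method at the $(p,k_p)$-tree. Since $m\le p/2$, we have $m_i\ge m(p-i+1)/p$. By Corollary 1, the number of distinct vertices visited is at least

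$$\prod_{i=1}^p m_i\ \ge\ m^p\,\frac{p!}{p^p}\ \ge\ \Big(\frac m{\mathrm e}\Big)^{d-5}\ \ge\ \frac1{d^5}\Big(\frac{n}{8\mathrm ed}\Big)^d .$$

As $8\mathrm e<22$, the theorem follows. ■

**Corollary 2** *The largest number of pivots taken by the method on shortest path programs of simple networks with $d+1$ nodes, over all lengths, numberings and starting bases, is $(\Theta(d))^d$. The same holds for simple acyclic networks.*

*Proof.* Apply Theorem 2 with $n=d(d+1)/2$ and Proposition 1 with $n\le d(d+1)$. ■

### 4.3 Coefficients $0$ and $\pm1$

Outside the class of networks, a rail can be replaced by logarithmically many variables.

*Proof of Theorem 3.* Put $m=\lfloor n/(4d)\rfloor$, and let $b$ be the least integer with $2^b>4m$. Then $b\le\log_2n\le\sqrt d$. Put $p=d-b-3$.

Take the uniform counter with single-node rails $z_0,z_1$, with $k_1=\dots=k_p=2m$, and with lengths equal to gaps. It has parallel arcs, which Definition 2 allows. Add variables $w_0,\dots,w_{b-1}$, and define the sets $B_t$ by the binary expansions $2t=\sum_{q\in B_t}2^q$. Consider the inequalities

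$$\begin{aligned}
x_{z_\sigma}&\le0 &&\text{for each anchor } a_\sigma,\\
x_{u_i}-x_{z_{i+t}}-\textstyle\sum_{q\in B_t}w_q&\le0&&\text{for each ladder arc } e_{i,t},\\
x_{u_{j-1}}-x_{u_j}&\le1&&\text{for each link } g_j,\\
w_q-\textstyle\sum_{q'<q}w_{q'}&\le1&&\text{for } 0\le q<b .
\end{aligned}$$

There are $d$ variables and at most $(2m+2)d\le n$ inequalities. The origin is feasible and every variable is bounded above, so the optimum is finite.

Number the first three families as in (7), and put the fourth family last. Start at the basis consisting of the $(p,k_p)$-tree and the fourth family. Imposing the fourth family as equations gives $w_q=2^q$, which turns the program into that of the counter. By Lemma 1 and Corollary 1, the number of distinct vertices visited is at least

$$m^{d-b-3}\ \ge\ \Big(\frac n{8d}\Big)^d\,2^{-\sqrt d(\sqrt d+3)}\ \ge\ \Big(\frac n{17d}\Big)^d$$

for large $d$.

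Finally, for each inequality we give a point that violates it and no other. Coordinates that are not mentioned are zero.

- For $a_\sigma$, take $x_{z_\sigma}=1$.
- For $g_j$, take $x_{u_l}=-2$ for all $l\ge j$.
- For the $q$th inequality of the fourth family, take $w_q=2$.
- For $e_{i,t}$, take $w_q=-1/b$ for $q\in B_t$ and $w_q=1/b$ otherwise. Give $u_i$ the value $(1-|B_t|)/b$, and give every other digit the value $-|B_t|/b$. This works because the sum of the $w_q$ over $B_t$ is $-|B_t|/b$, and the sum over any other set is larger by at least $1/b$. ■

## 5 Conclusion

The long paths found by Fukuda and Kaluzny do not depend on finely scaled data. With an unfavourable numbering, the least-index criss-cross method takes $d^{\,d-o(d)}$ pivots to maximize the sum of the coordinates over $Z_d$, although every increasing path on this polytope has at most $d+1$ edges. In particular, its number of pivots is not bounded by any polynomial in $n$, $d$ and the magnitude of the data, even for totally unimodular programs.

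For unit lengths, our bounds place the worst case between $(\Omega(d/\log d))^d$ and $(O(d))^d$. Theorem 2 closes this gap for general lengths. We do not know whether the logarithm can be removed on $Z_d$ itself.
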